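\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\depth}{depth}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the depth of cutting planes\\ derived with conflict learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poirrier and Yu defined the depth of a cutting plane and bounded it for a
single split cut. We bound it for whole branch-and-cut proofs that learn
conflicts and reuse them freely. Consider a relaxation whose affine hull is
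rational and contains a mixed-integer point. Suppose that a proof has size $N$,
and that the assumptions in its conflicts have normals at most $R$ times longer
than the shortest split direction. Then its conclusion exceeds the depth bound
for one split by a factor of at most
$(\log NR)^{O(1)}2^{O(\sqrt{\log R\,\log\log NR})}$, in any dimension.
As a consequence, there are simplices in $3m$ general integer variables, with
polynomially bounded data, whose refutations in resolution over cutting planes
with polynomially bounded coefficients all have size $2^{m^{\Omega(1)}}$. To our
knowledge, this is the first superpolynomial lower bound for that system on
compact programs with small data and bounded variables, when neither the shape
of the proof nor the length of its clauses is restricted. The result does not
apply to 0-1 programs.
\end{abstract}

\section{Introduction}

An integer programming solver proves a bound by branching, by cutting, and by
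remembering. When a node turns out to be infeasible, conflict
analysis~\cite{Achterberg} extracts a set of inequalities that no feasible point
satisfies together, and this set can later prune other nodes. Dynamic
programming reuses solved subproblems in the same way, and certificate formats
for integer programming record inequalities that hold under lists of
assumptions~\cite{VIPR}. The resulting proof is a directed acyclic graph rather
than a tree. The standard model for such reasoning is Kraj\'i\v{c}ek's
\emph{resolution over cutting planes}~\cite{Krajicek}, in which every line is a
disjunction of linear inequalities. It is denoted by R(CP), or by R(CP$^*$) when
the coefficients are polynomially bounded.

Much is known about proofs that do not learn conflicts.
Pudl\'ak~\cite{Pudlak} and Dash~\cite{Dash} proved exponential lower bounds for
Chv\'atal--Gomory cuts and for split cuts. Branching on general disjunctions is
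equivalent to tree-like R(CP)~\cite{Beame}. For such trees, lower bounds were
first obtained with exponentially many constraints or with continuous
variables~\cite{DadushTiwari,DeyDubeyMolinaro}, and for disjunctions with small
coefficients~\cite{Fleming}. Gl\"aser and Pfetsch~\cite{GlaserPfetsch} removed
these restrictions.

Far less is known once conflicts can be reused. The lower bounds
in~\cite{Krajicek} require both small coefficients and few inequalities per
line. A recent preprint~\cite{Tropical} gives exponential lower bounds for R(CP)
with arbitrary coefficients, but for systems whose variables have no upper
bounds. Those systems have short R(CP$^*$) refutations when the 0-1 bounds are
added. We are not aware of a superpolynomial lower bound for R(CP$^*$) on a
compact integer program with small data and bounded variables.

We approach this question through the notion of \emph{depth} of Poirrier and
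Yu~\cite{PoirrierYu}. A cut has depth greater than $r$ if it removes a point
lying at distance greater than $r$ from the relative boundary of the relaxation.
Poirrier and Yu showed that a split cut~\cite{CKS} with direction $\pi$ has depth
at most $1/\norm{\proj_V\pi}$, where $V$ is the direction space of the
relaxation. They asked for a priori bounds for richer families of cuts. We give
one for the family of all inequalities that have a short proof with conflict
learning. Cuts and disjunctions may have arbitrary coefficients, and a conflict
may have any number of assumptions. Only the lengths of the normals of these
assumptions enter the bound. Read in reverse, the bound says that \emph{every}
sufficiently deep cut is hard to prove with such assumptions.

In Section~\ref{sect:depth}, we define derivations and state the bound. In
Section~\ref{sect:random}, we show that a random point of a polyhedron becomes
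deep once a few slacks are fixed. It follows that, near a random point, all the
conflicts of a short proof are decided by a few integer linear forms. In
Section~\ref{sect:bounds}, we show that a short proof with such simple conflicts
cannot remove that neighborhood. In Section~\ref{sect:corner}, we apply the
bound to random corner polyhedra and obtain the lower bound for R(CP$^*$).
Section~\ref{sect:conclusion} discusses what remains open, in particular the 0-1
case.

The plan of simplifying all lines at random and then ruling out proofs with
simple lines is classical in proof complexity~\cite{SBI}.
Section~\ref{sect:random} plays the role of H\aa stad's switching
lemma~\cite{Hastad}, and borrows its device of looking at the first relevant
constraint. That a random point is rarely near the boundary of a polyhedron with
few facets is known~\cite{Nazarov,OST}, but we need exponentially small
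probabilities. The removal of light slices in Section~\ref{sect:bounds} is
similar in spirit to the removal of error sets in~\cite{GGKS}.

\section{Depth and derivations}
\label{sect:depth}

Let $P\subseteq\R^n$ be convex, and let the first $p$ variables be integer. We
assume that $\aff(P)$ is rational and meets $\Z^p\times\R^{n-p}$. Let $V$ be the
linear space parallel to $\aff(P)$, equipped with any Euclidean norm. We write
$\norm{\pi}_V$ for the norm of the linear form $\pi^Tx$ on $V$. For the standard
norm, this is $\norm{\proj_V\pi}$. A \emph{split direction} is a vector of
$\Z^p\times\{0\}^{n-p}$. We assume that not all of them vanish on $V$, and set
\[
\delta:=\max\{1/\norm{\pi}_V \;:\; \pi\text{ is a split direction},\
\norm{\pi}_V>0\}.
\]
Logarithms are in base 2, and $B(x,r)$ is the ball of radius $r$ centered at $x$
in $\aff(P)$.

\begin{definition}[\cite{PoirrierYu}]
The depth of an inequality $\alpha^Tx\geq\beta$ is
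\[
\depth_P(\alpha,\beta):=\sup\{r \;:\; B(x,r)\subseteq P
\text{ for some } x\in P \text{ with } \alpha^Tx<\beta\}.
\]
\end{definition}

Every split cut has depth at most $\delta$~\cite{PoirrierYu}. The depth of
$0\geq1$ is the inradius of~$P$.

\begin{definition}
A \emph{tree} is a rooted binary tree in which the two edges leaving each
internal node carry either the sides $\pi^Tx\leq\pi_0$ and $\pi^Tx\geq\pi_0+1$
of a split, with $\pi_0\in\Z$, or the sides $a^Tx<b$ and $a^Tx\geq b$ of an
arbitrary hyperplane. The \emph{region} of a node is the set defined by the
inequalities on its path from the root.
\end{definition}

\begin{definition}
A \emph{conflict} is a set $\Gamma=Q\cap H$, where $H=\{x:\alpha^Tx<\beta\}$
with $\alpha,\beta$ arbitrary, and $Q$ is given by finitely many
\emph{assumptions} $\pi^Tx\leq\pi_0$, with $\pi$ a split direction and
$\pi_0\in\Z$.

A \emph{derivation} from $P$ is a sequence of conflicts
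$\Gamma_t=Q_t\cap H_t$, $t=1,\dots,T$, each with a tree. For each leaf region $Y$
of the $t$th tree, the set $P\cap\Gamma_t\cap Y$ must be empty or contained in
some $\Gamma_u$ with $u<t$. It is a derivation \emph{of} $\alpha^Tx\geq\beta$ if
$\Gamma_T=\{x:\alpha^Tx<\beta\}$ has no assumptions. Its \emph{size} is the total
number of leaves and assumptions. A \emph{refutation} is a derivation of
$0\geq1$.
\end{definition}

By induction, no $\Gamma_t$ contains a feasible point. A conflict thus records a
cut that is valid under its assumptions. With $\alpha=0$ and $\beta=1$, it
records that the assumptions cannot all hold.

To add a split cut at a node, we branch on the hyperplane of the cut and apply
the split on the violated side, which gives two empty leaves. Hence
branch-and-cut with general disjunctions and split cuts is the case $T=1$. The
negation of a line of R(CP) is a conflict with $\alpha=0$ and $\beta=1$, and each
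inference needs at most one split. For instance, to obtain
$A\vee B\vee(f+g\geq0)$ from $A\vee(f\geq0)$ and $B\vee(g\geq0)$, we split into
$f\leq-1$ and $f\geq0$. An R(CP) refutation therefore gives a refutation in our
sense, of proportional size, whose assumptions have the same normals up to sign.

\begin{theorem}\label{thm:main}
Let $N,R\geq2$. Suppose that $\alpha^Tx\geq\beta$ has a derivation from $P$ of
size at most $N$, in which every assumption satisfies
$\norm{\pi}_V\leq R/\delta$. Then
\[
\depth_P(\alpha,\beta)\;\leq\;\delta\cdot(\log NR)^{C}\cdot
2^{\,C\sqrt{\log R\,\cdot\,\log\log NR}},
\]
where $C$ is an absolute constant.
\end{theorem}

For bounded $R$, the bound is $\delta(\log N)^{O(1)}$, and only the exponent can
be improved. Indeed, $\{x\in\R^n:\sum_j|x_j-\frac12|\leq\frac{n-1}2\}$ has
$\delta=1$ and inradius $\frac{n-1}{2\sqrt n}$, and variable branching refutes it
with $2^n$ leaves. The next two sections prove Theorem~\ref{thm:main}.

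\section{The depth of a random point}
\label{sect:random}

\subsection{One polyhedron}

Fix an even integer $D\geq2$ and let $\varepsilon:=2^{-20}D^{-3/2}$. For a set
$J$ of vectors, let $\norm{a}_J$ be the distance from $a$ to the span of $J$.

\begin{definition}
A point $x$ of $Q=\{x:a_i^Tx\leq b_i\text{ for all }i\}$ is \emph{$d$-deep} if
there is a set $J$ of at most $d$ of the normals $a_i$ such that
$b_i-a_i^Tx\geq\varepsilon\norm{a_i}_J$ for all~$i$.
\end{definition}

In other words, the section of $Q$ through $x$ orthogonal to $J$ contains the
ball of radius $\varepsilon$ around $x$ in that affine space. Let $\mu$ be the law
of $g/\tau$, where $g$ is a standard Gaussian vector in $\R^n$ and $\tau>0$ is
independent of $g$, with $\tau^2$ chi-squared with $2D$ degrees of freedom. This
is a Student law, with density proportional to $(1+\norm x^2)^{-(n+2D)/2}$. We use
it because, unlike a Gaussian law, it is stable under small contractions in
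every dimension.

\begin{theorem}\label{thm:deep}
Let $Q$ be given by at most $2^\ell$ inequalities, where $\ell\geq1$, and let
$0\leq d\leq D$. The points of $Q$ that are not $d$-deep have $\mu$-measure at
most $2^{-d/(10\ell)}$.
\end{theorem}

\begin{proof}
Put $\theta:=1/(10\ell)$. Let $F$ be an affine space of codimension $j\leq D-d$,
let $o$ be its point closest to the origin, and let $\mu_F$ be $\mu$ conditioned
on $F$. The density shows that $\mu_F$ is the law of
$o+\sqrt{1+\norm o^2}\,y$ with $y=g/\tau$, where now $g$ is standard Gaussian in
$F-o$ and $\tau^2$ has $k=2D+j\leq3D$ degrees of freedom. For a polyhedron
$Q\subseteq F$ with at most $2^\ell$ inequalities, whose normals we project on
$F-o$, let $Q^d$ be the set of its points that are not $d$-deep. We prove by
induction on $d$ that
\begin{equation}\label{eq:induction}
\mu_F(Q^d)\leq2^{-\theta d}\mu_F(Q)^{1-\theta}.
\end{equation}
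This is trivial if $\mu_F(Q)\leq2^{-d}$, so we assume that $d\geq1$ and
$\mu_F(Q)>2^{-D}$. We ignore the inequalities that are constant on $F$.

Let $Q'$ be obtained from $Q$ by lowering some right-hand sides and restricting
one form $a_i^Tx$ to an interval of probability $q$. Each section of $Q'$ by a
hyperplane $a_i^Tx=\text{const}$ is a polyhedron with the same normals. A point
that is $(d-1)$-deep in its section is $d$-deep in $Q$. Applying the induction
hypothesis to the sections, and then H\"older's inequality, we get
\begin{equation}\label{eq:slice}
\mu_F(Q'\cap Q^d)\leq2^{-\theta(d-1)}\,q^\theta\,\mu_F(Q')^{1-\theta}.
\end{equation}
We now measure distances in the coordinates $y$, which can only decrease them.
Let $c:=\E[y\mid Q]$ and $\rho:=2^{-11}/\sqrt D$.

Suppose first that $c$ is at distance less than $\rho$ from the hyperplane of
some inequality. By Markov's inequality, a slab of width at most $2\rho$ along
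this hyperplane holds exactly half of the measure of $Q$. The standard Gaussian
density is at most $0.4$, so this slab has probability at most
$0.8\rho\,\E\tau\leq2^{-10}$. Applying~\eqref{eq:slice} to both halves of $Q$
gives
\[
\mu_F(Q^d)\leq2^{-\theta(d-1)}\mu_F(Q)^{1-\theta}\cdot
2^{\theta}\cdot\frac{1+2^{-10\theta}}2 .
\]
The last fraction is at most $1-2.5\,\theta\leq2^{-2\theta}$, which
proves~\eqref{eq:induction}.

Suppose now that $c$ is at distance at least $\rho$ from all these hyperplanes.
Write $|Y|_D:=(\E|Y|^D)^{1/D}$. Since $\mu_F(Q)>2^{-D}$, H\"older's inequality
gives $\E[\,|Y|\mid Q]\leq2|Y|_D$. The formulas for Gaussian and chi-squared
moments give, for a unit vector $u$,
\[
|u^Tg|_D\leq\sqrt D,\qquad |1/\tau|_D\leq1/\sqrt D,\qquad
|\tau|_D\leq2\sqrt D,\qquad |\tau^2|_D\leq5D.
\]
In particular, $\norm c\leq2$. Let $\eta:=1/(500D)$, and let $Q_0$ be the image
of $Q$ under $y\mapsto(y+\eta c)/(1+\eta)$. The points of $Q_0$ are at distance
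at least $\eta\rho/(1+\eta)\geq\varepsilon$ from all the hyperplanes. This
contraction is induced by $(g,\tau)\mapsto(g+\eta\tau c,(1+\eta)\tau)$, which has
Jacobian $1+\eta$. The density of $(g,\tau)$ is proportional to
$\tau^{k-1}e^{-(\norm g^2+\tau^2)/2}$, and the map multiplies it by at least
$\exp(-\eta(\tau|c^Tg|+2\tau^2))$. By Jensen's inequality,
\[
\frac{\mu_F(Q_0)}{\mu_F(Q)}\geq
\exp\left(-\eta\,\E\left[\tau|c^Tg|+2\tau^2\mid Q\right]\right)
\geq e^{-28\eta D}\geq\frac{15}{16}.
\]
For $i\geq1$, let $Q_i$ be the set of points of $Q$ for which the $i$th
hyperplane is the first one at distance less than $\varepsilon$. These sets cover
$Q^d$, are disjoint from each other and from $Q_0$, and have the form required
in~\eqref{eq:slice}. By concavity,
\[
\mu_F(Q^d)\leq2^{-\theta(d-1)}\sum_{i\geq1}\mu_F(Q_i)^{1-\theta}
\leq2^{-\theta(d-1)}\,2^{\ell\theta}\left(\frac{\mu_F(Q)}{16}\right)^{1-\theta}.
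\]
Since $\ell\theta=1/10$, this again proves~\eqref{eq:induction}.
\end{proof}

\subsection{All the conflicts of a derivation}

From here to the end of Section~\ref{sect:bounds}, we fix a derivation as in
Theorem~\ref{thm:main}, whose conclusion has depth greater than $2w\delta$. We
translate by a mixed-integer point so that $\aff(P)=V$, identify $V$ with $\R^n$,
and scale so that $\delta=1$. The split directions then form a discrete subgroup
$\Pi$ of $\R^n$ whose nonzero elements have norm at least one. The set
$\cA\subseteq\Pi$ of normals of assumptions has at most $N$ elements, each of
norm at most $R$. The set $P\cap\Gamma_T$ contains half of a ball of radius $2w$,
and hence a ball $B(x^0,w)$. We set
\begin{gather*}
\ell:=\lceil\log(4NRw)\rceil,\qquad r:=w^{1/4},\qquad
h:=\lceil\log R/\log r\rceil+2,\\
d_i:=(100\ell^2)^i,\qquad D:=d_h.
\end{gather*}
We will reach a contradiction under the hypothesis
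\begin{equation}\label{eq:hyp}
w\geq D^{80}\quad\text{and}\quad w\text{ exceeds a suitable absolute constant.}
\end{equation}

We first replace $P$ by finitely many halfspaces. The condition at a leaf says
that certain convex sets miss $P$: either $\Gamma_t\cap Y$, or its intersections
with the complements of the inequalities of $\Gamma_u$. These sets, and the
complement of $\Gamma_T$, all miss $B(x^0,w)$. For each of them, we choose a unit
vector $u$ such that $u^T(x-x^0)\geq w$ on the set. Let $\cU$ be the set of these
vectors, so that $|\cU|\leq N(N+1)+1$. We define the seminorm
\[
\nu(v):=\max\{\norm{\proj_Wv} \;:\; W\text{ is spanned by at most }D+1
\text{ vectors of }\cA\cup\cU\}.
\]
There are at most $2^{2\ell(D+1)}$ such subspaces. For a standard Gaussian vector
$g$, Gaussian concentration gives $\Pr[\norm{\proj_Wg}>D]\leq e^{-D^2/8}$ for each
of them. Hence
\begin{equation}\label{eq:nu}
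\Pr[\nu(g)\leq D]\geq0.99 .
\end{equation}

For $J\subseteq\cA$, a \emph{$J$-flat} is a nonempty set
$F=\{x:\pi^Tx=k_\pi\text{ for }\pi\in J\}$, where the $k_\pi$ are integers with
$|k_\pi-\pi^Tx^0|\leq Rw$. There are at most $2^{\ell j}$ pairs $(J,F)$ with
$|J|\leq j$. Given a set $\Omega$, we say that a $J$-flat $F$ has
\emph{precision $i$} for $Q_t$ if every assumption of $Q_t$ with
$\norm\pi_J>R/r^i$ holds on all of $F\cap\Omega$. The whole space, with
$J=\emptyset$, has precision $0$.

\begin{proposition}\label{prop:switch}
There is a point $\bar x$ such that $\Omega:=\{x:\nu(x-\bar x)\leq r\}$ has the
following properties.
\begin{enumerate}
\item[(a)] We have $\nu(x-x^0)<w$ on $\Omega$. Moreover,
$\Omega\subseteq\Gamma_T$, and the derivation remains valid when $P$ is replaced
by $\Omega$.
\item[(b)] Let $i<h$, and let $F$ be a $J$-flat with $|J|\leq d_i$ that meets
$\Omega\cap Q_t$ and has precision $i$ for $Q_t$. Then there is
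$J'\supseteq J$ with $|J'|\leq d_{i+1}$ such that every $J'$-flat contained in
$F$ has precision $i+1$ for $Q_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar x:=x^0+\frac w{2D}\cdot\frac g\tau$, where $g/\tau$ has law $\mu$.
By~\eqref{eq:nu} and $\Pr[\tau\geq1]\geq0.99$, we have $\nu(\bar x-x^0)\leq w/2$
with probability at least $0.98$. In that case, (a) follows from the choice of
$\cU$.

Fix $t$, $i<h$ and a $J$-flat $F$ with $|J|\leq d_i$, and put $\rho:=R/r^i$.
Consider the polyhedron
\[
Q:=\{x\in F \;:\; \pi^Tx\leq\pi_0+r\rho
\text{ for the assumptions of $Q_t$ with }\norm\pi_J\leq\rho\},
\]
which does not depend on $\bar x$. The orthogonal projection $\bar x_F$ of
$\bar x$ on $F$ has law $\mu$ in $F$, up to a translation and the scale factor
$w/(2D)$. By~\eqref{eq:hyp}, $\varepsilon w/(2D)\geq2r^2$. So
Theorem~\ref{thm:deep} shows that the following holds, except with probability
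$2^{-(d_{i+1}-d_i)/(10\ell)}\leq2^{-9\ell d_i}$. If $\bar x_F\in Q$, then there is
$J'\supseteq J$ with $|J'|\leq d_{i+1}$ such that
\begin{equation}\label{eq:slack}
\pi_0+r\rho-\pi^T\bar x_F\geq2r^2\norm\pi_{J'}
\quad\text{for every inequality of }Q.
\end{equation}
For each $i$, there are at most $2^{\ell(d_i+1)}$ choices of $(t,J,F)$. We can
therefore fix $\bar x$ so that (a) and all these implications hold.

Let $x\in F\cap\Omega$ and $\pi\in\cA$, and let $\pi'$ be the component of $\pi$
orthogonal to $J$. Since $\pi'$ lies in the span of $J\cup\{\pi\}$,
\begin{equation}\label{eq:variation}
|\pi^T(x-\bar x_F)|=|\pi'^T(x-\bar x)|\leq r\norm\pi_J .
\end{equation}
If $F$ is as in (b), then applying~\eqref{eq:variation} to a point of
$F\cap\Omega\cap Q_t$ gives $\bar x_F\in Q$. Take $J'$ from~\eqref{eq:slack}, and
consider an assumption with $\norm\pi_{J'}>\rho/r$. If $\norm\pi_J>\rho$, it holds
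on $F\cap\Omega$ because $F$ has precision $i$. Otherwise, \eqref{eq:slack} gives
$\pi_0-\pi^T\bar x_F\geq r\rho$, and it holds on $F\cap\Omega$
by~\eqref{eq:variation}.
\end{proof}

We fix this set $\Omega$. Let $Q_t^+$ be obtained by relaxing each assumption of
$Q_t$ to $\pi^Tx<\pi_0+1$. Inequality~\eqref{eq:variation} holds whenever
$|J|\leq D$, and $2rR/r^h<1$. So, for every $J$-flat $F$ with $|J|\leq D$,
\begin{equation}\label{eq:decided}
\text{if $F$ meets $\Omega\cap Q_t$ and has precision $h$ for $Q_t$, then }
F\cap\Omega\subseteq Q_t^+ .
\end{equation}

\section{Bounds on the depth of derived cuts}
\label{sect:bounds}

We now construct a decreasing sequence of large convex subsets of $\Omega$, by
binary search on the order of the conflicts. Each set carries a margin, which
lets us make further linear forms integral.

\subsection{Margins}

Let $K:=D^3$. A subspace $M$ is \emph{rational} if it is spanned by vectors of
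$\Pi$. A point $x$ is \emph{$M$-integral} if $\pi^Tx\in\Z$ for all
$\pi\in\Pi\cap M$. We write $\gamma_\sigma$ for the centered Gaussian measure on
$M^\perp$ with standard deviation $\sigma$ in every direction.

\begin{definition}
A \emph{margin} is a pair $(M,S)$, where $M$ is a rational subspace of dimension
at most $K$ and $S=-S$ is a convex body in $M^\perp$. Its \emph{cost} is
\[
\log\left(K^{\dim M}\det(\Pi\cap M)\right)-\log\gamma_{K^5}(S).
\]
It is \emph{wide} if $\max_{v\in S}\pi^Tv\geq K^4$ for every
$\pi\in\Pi\setminus M$.
\end{definition}

By Minkowski's theorem, a sublattice of $\Pi$ of rank $j$ has determinant at
least $j^{-j/2}$. Hence the cost of a margin is at least $\dim M$.

\begin{lemma}\label{lem:widen}
Let $(M,S)$ be a margin of cost at most $c$, and let $J\subseteq\cA$ satisfy
$c+\ell|J|\leq K-1$. Then there is a wide margin $(M',S\cap M'^\perp)$ of cost at
most $c+\ell|J|$, with $M'\supseteq M\cup J$.
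\end{lemma}

\begin{proof}
Suppose that we add a vector $\pi\in\Pi\setminus M$ to $M$ and replace $S$ by
$S\cap\pi^\perp$. The determinant is multiplied by at most $\norm\pi_M$. Put
$b:=\max_{v\in S}\pi^Tv$. By symmetry and log-concavity, the central section has
the largest Gaussian measure among the sections of $S$ orthogonal to $\pi$. Thus
\[
\gamma_{K^5}(S)\leq\gamma_{K^5}(S\cap\pi^\perp)\cdot
\min\left\{1,\frac b{K^5\norm\pi_M}\right\},
\]
and the cost grows by at most $\log\min\{K\norm\pi_M,\;b/K^4\}$. We first add the
vectors of $J$, at a cost of at most $\log(KR)\leq\ell$ each. Then, while the
margin is not wide, we add a vector with $b<K^4$, which lowers the cost. The
dimension grows by one at each step and stays at most $K-1$, because it is
bounded by the cost. So the process stops.
\end{proof}

\begin{lemma}\label{lem:round}
Let $(M,S)$ be wide, let $x$ be $M$-integral, and let $M'\supseteq M$ be rational
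with $\dim M'-\dim M\leq K$. Then $x+\frac1KS$ contains an $M'$-integral point.
\end{lemma}

\begin{proof}
Extend a basis of $\Pi\cap M$ by $\pi_1,\dots,\pi_d$ to a basis of $\Pi\cap M'$.
These forms map $x+\frac1KS$ onto a convex body in $\R^d$ of lattice width at
least $2K^3$. By the flatness theorem~\cite{KannanLovasz}, a convex body in $\R^d$
without integer points has lattice width $O(d^2)$. Since $d\leq K$ and $K$ is
large, our body contains an integer point.
\end{proof}

\subsection{Positions}

Let $\kappa:=3D\ell$ and $\sigma_j:=D^{17}(1-1/D)^j$.

\begin{definition}
A \emph{position of level $j$} is a set $X=Z+S$, given with a wide margin $(M,S)$
of cost at most $(j+2)^2\kappa$ and a compact convex set $Z$. The set $Z$ must lie
in an $M$-integral translate of $M^\perp$, and have measure at least
$2^{-(j+1)\kappa}$ under some translate of $\gamma_{\sigma_j}$. The \emph{core} of
$X$ is $Z+\frac12S$.
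\end{definition}

We only use levels $j\leq6\ell$. For these, $\sigma_j\geq D^{17}/2$ and
$(j+2)^2\kappa+\kappa\leq K-1$, so the cost condition of Lemma~\ref{lem:widen}
will always hold. For $\pi\in\Pi$ and $\pi_0\in\Z$,
\begin{equation}\label{eq:core}
\text{if $\pi^Tx<\pi_0+1$ on $X$, then $\pi^Tx\leq\pi_0$ on the core of $X$.}
\end{equation}
Indeed, if $\pi\in M$, then $\pi^Tx$ is an integer constant on $X$. Otherwise,
the other half of $S$ can increase $\pi^Tx$ by at least one.

An \emph{obstacle} is a set $O=F\cap H$, where $F$ is a $J$-flat with $|J|\leq D$
and $H$ is given by one inequality $\alpha^Tx<\beta$ or $\alpha^Tx\leq\beta$. A set
$X$ is \emph{clear} of $O$ if there is a rational subspace $M_O$ of dimension at
most $K$ such that $X\cap O$ has no $M_O$-integral point. This property passes to
subsets of $X$.

\begin{lemma}\label{lem:step}
Let $X$ be a position of level $j<6\ell$, and consider at most $2^{\kappa-1}$
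obstacles. The core of $X$ contains a position $X'$ of level $j+1$ such that
either
\begin{enumerate}
\item[(i)] $X'$ is contained in one of the obstacles, or
\item[(ii)] $X'$ is clear of all of them, and disjoint from those with
$J=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X=Z+S$, with margin $(M,S)$ and translated Gaussian measure $\gamma$. For
each obstacle $O$, Lemma~\ref{lem:widen} gives a wide margin $(M_O,S_O)$ with
$M_O\supseteq M\cup J$ and $S_O\subseteq S$, whose cost is larger by at most
$\kappa$. When $J=\emptyset$, we take $(M,S)$ itself. For $z\in Z$, let
\[
Z_O(z):=\{y\in Z \;:\; y-z\in M_O^\perp,\ \alpha^Ty\leq\alpha^Tz\},
\]
and let $f_O(z)$ be the measure of this set under $\gamma$ conditioned on
$z+M_O^\perp$. Marginals of log-concave functions are
log-concave~\cite{Prekopa}, so $f_O$ is log-concave. It is also upper
semicontinuous. Hence
\[
Z':=\{z\in Z \;:\; f_O(z)\geq2^{-\kappa}\gamma(Z)\text{ for every obstacle }O\}
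\]
is convex and compact. In each translate of $M_O^\perp$, the points of $Z$ that
violate the condition for $O$ have conditional measure at most
$2^{-\kappa}\gamma(Z)$. Summing over the obstacles gives
$\gamma(Z')\geq\gamma(Z)/2$.

If no obstacle $O$ has an $M_O$-integral point in $Z'+\frac18S$, we put
$Z_1:=Z'$ and $(M_1,S_1):=(M,S)$. All points of $Z_1+\frac18S_1$ are $M$-integral,
so this set satisfies~(ii).

Otherwise, let $z+v\in O$ be $M_O$-integral, with $z\in Z'$ and $v\in\frac18S$.
Let $v'$ minimize $\alpha^Tv'$ over $\frac18S_O$. We put $Z_1:=Z_O(z)+v+v'$ and
$(M_1,S_1):=(M_O,S_O)$. The set $Z_1+\frac18S_1$ lies in $z+v+M_O^\perp$ and
satisfies $\alpha^Tx\leq\alpha^T(z+v)$. It is thus contained in $O$, as in~(i).

In both cases, $Z_1+\frac18S_1$ lies in the core of $X$. Moreover, $Z_1$ lies in
an $M_1$-integral translate of $M_1^\perp$, where it has measure at least
$q:=2^{-(j+2)\kappa}$ under a translate of $\gamma_{\sigma_j}$. It remains to find
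a position of level $j+1$ in $Z_1+\frac18S_1$.

The half-sum and half-difference of two independent samples of this Gaussian
measure are independent. So there is a point $c$ such that the symmetric set
$S^*:=(Z_1-c)\cap(c-Z_1)$ satisfies $\gamma_{\sigma_j/\sqrt2}(S^*)\geq q^2$. Put
\[
Z_2:=\left(1-\tfrac1D\right)Z_1+\tfrac1Dc,\qquad S_2:=\tfrac1DS^* .
\]
Then $Z_2+S_2\subseteq Z_1$, and $Z_2$ has measure at least $q$ under a translate
of $\gamma_{\sigma_{j+1}}$. Since $K^5\leq\sigma_j/(\sqrt2D)$, we also have
$\gamma_{K^5}(S_2)\geq q^2$. The margin $(M_1,S_2)$ therefore has cost at most
\[
(j+2)^2\kappa+\kappa+2(j+2)\kappa=(j+3)^2\kappa .
\]
Lemma~\ref{lem:widen}, with $J=\emptyset$, turns it into a wide margin
$(M_3,S_3)$ with the same bound on the cost. By averaging, some section $Z_3$ of
$Z_2$ by a translate of $M_3^\perp$ has conditional measure at least $q$. By
Lemma~\ref{lem:round}, applied to the earlier margin $(M_1,S_1)$, there is
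$v''\in\frac18S_1$ that makes $Z_3+v''$ $M_3$-integral. We take
$X':=(Z_3+v'')+S_3$.
\end{proof}

With no obstacles, Lemma~\ref{lem:step} simply provides a position of the next
level inside the core.

\begin{lemma}\label{lem:tree}
Let $X$ be a position of level $j\leq2\ell$, and consider a tree with at most $N$
leaves. Then $X$ contains a position of level at most $j+4\ell$ that lies in the
region of a leaf.
\end{lemma}

\begin{proof}
If the tree has more than one leaf, choose a node whose subtree holds between one
third and two thirds of the leaves. Apply Lemma~\ref{lem:step} to the complements
of the inequalities on the path to this node, viewed as obstacles with
$J=\emptyset$. In case~(ii), the new position lies in the region of the node, and
we continue with its subtree.

In case~(i), the whole new position violates the inequality of some edge $e$ on
the path. We pass to a position inside its core. That position satisfies the
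inequality of the sibling edge of $e$, by~\eqref{eq:core} if $e$ belongs to a
split and trivially otherwise. We delete $e$ with its subtree, contract the
sibling edge, and continue.

Each round uses at most two levels and removes at least a third of the leaves.
After at most $2\ell$ rounds, one leaf remains, and the position satisfies all the
inequalities on its original path.
\end{proof}

\subsection{Derivations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume~\eqref{eq:hyp}. An \emph{obstacle of index $t$} is a set $F\cap H_t$, where
$F$ is a $J$-flat with $|J|\leq D$ and $F\cap\Omega\subseteq Q_t^+$. In total,
there are at most $N2^{\ell D}\leq2^{\kappa-1}$ of them.

Let $S$ be the intersection of $\{v:\nu(v)\leq r/2\}$ with a sufficiently large
ball centered at the origin. Since $r\geq D^{20}$, we have
$\gamma_{\sigma_0}(S)\geq1/2$ by~\eqref{eq:nu}. Since $S$ contains the ball of
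radius $r/2$, the margin $(\{0\},S)$ is wide, and its cost is at most one. So
$(\bar x+S)+S\subseteq\Omega$ is a position of level $0$. It lies in $H_T$, which
is an obstacle of index $T$.

We maintain indices $s<t$ and a position that is clear of all obstacles of index
at most $s$ and is contained in an obstacle of index at most $t$. Initially,
$s=0$ and $t=T$. While $t>s+1$, we apply Lemma~\ref{lem:step} to all obstacles of
index at most $\lfloor(s+t)/2\rfloor$. This value becomes the new $t$ in case~(i),
and the new $s$ in case~(ii). After at most $\ell$ steps, $t=s+1$.

The position now lies in $Q_{t'}^+\cap H_{t'}$ for some $t'\leq s+1$.
By~\eqref{eq:core}, its core lies in $\Gamma_{t'}$. We pass to a position inside
the core and apply Lemma~\ref{lem:tree} to the tree of $\Gamma_{t'}$. We obtain a
position $X=Z+S_0$ of level at most $5\ell+1$, with margin $(M_0,S_0)$, contained
in $\Omega\cap\Gamma_{t'}\cap Y$ for a leaf region $Y$. By
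Proposition~\ref{prop:switch}(a), $X\subseteq\Gamma_u$ for some $u\leq s$. We show
that $X$ is not clear of all obstacles of index $u$.

Take $z_0\in Z$ and $J_0:=\emptyset$. For $i=0,\dots,h$, we construct a wide
margin $(M_i,S_i)$ with $S_i\subseteq S_0$, a set $J_i\subseteq\cA\cap M_i$ with
$|J_i|\leq d_i$, and an $M_i$-integral point $z_i\in z_0+\frac iKS_0$, such that
the $J_i$-flat $F_i$ through $z_i$ has precision $i$ for $Q_u$. Since $h<K$, these
points lie in $X\subseteq\Omega\cap Q_u$. Given the data for $i<h$, we take
$J_{i+1}$ from Proposition~\ref{prop:switch}(b). We add $J_{i+1}\setminus J_i$ to
the margin by Lemma~\ref{lem:widen}, and choose an $M_{i+1}$-integral point
$z_{i+1}\in z_i+\frac1KS_i$ by Lemma~\ref{lem:round}. Then $F_{i+1}\subseteq F_i$,
so $F_{i+1}$ has precision $i+1$. The total added cost is at most
$\ell D\leq\kappa$.

By~\eqref{eq:decided}, $O:=F_h\cap H_u$ is an obstacle of index $u$. The set
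$z_h+\frac1KS_h$ lies in $X\cap O$. By Lemma~\ref{lem:round}, it contains an
$(M_h+M_O)$-integral point for every rational subspace $M_O$ of dimension at most
$K$. So $X$ is not clear of $O$, a contradiction.

Hence~\eqref{eq:hyp} fails, and either $w=O(1)$ or
\[
\log w\leq80h\log(100\ell^2)
=O\left(\left(1+\frac{\log R}{\log w}\right)\log\ell\right).
\]
If $w\geq NR$, the right-hand side is $O(\log\log w)$, so $w=O(1)$. Otherwise,
$\log\ell=O(\log\log NR)$, and
$\log w=O(\log\log NR+\sqrt{\log R\cdot\log\log NR})$.
\end{proof}

\section{Corner polyhedra}
\label{sect:corner}

To turn Theorem~\ref{thm:main} into a lower bound in terms of the input size, we
need a small formulation with a very deep valid cut. A random corner
polyhedron~\cite{Gomory} is enough. Let $q$ be a prime with $m\leq q\leq2m$. Draw
the entries of $A\in\Z^{m\times2m}$ and $b\in\Z^m$ independently and uniformly
from $\{0,\dots,q-1\}$, and let
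\[
P:=\{(x,s)\in\R^m\times\R^{2m}_+ \;:\; qx=b+As\},\qquad
z:=\lfloor m^{3/2}/2\rfloor,
\]
where all variables are integer. The underlying lattices are those of
Ajtai~\cite{Ajtai}, and the two counting arguments below are standard.

\begin{theorem}\label{thm:corner}
There is an absolute constant $c>0$ such that, for all fixed $a\geq1$ and
$0<\epsilon<1/2$, the following hold with probability tending to one as
$m\to\infty$. In (b) and (c), the normals of the assumptions have entries of
absolute value at most~$m^a$.
\begin{enumerate}
\item[(a)] The simplex $P':=P\cap\{\one^Ts\leq z\}$ has no integer point.
\item[(b)] Every derivation of $\one^Ts\geq m^{1+\epsilon}$ from $P$ has size at
least $2^{m^{c\epsilon^2/a}}$.
\item[(c)] Every refutation of $P'$ has size at least $2^{m^{c/a}}$. In
particular, every R(CP$^*$) refutation of $P'$ has size $2^{m^{\Omega(1)}}$.
\end{enumerate}
\end{theorem}

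\begin{proof}
Each $s\in\Z^{2m}$ satisfies $b+As\equiv0\pmod q$ with probability $q^{-m}$. The
expected number of integer points of $P'$ is thus
\[
\binom{z+2m}{2m}q^{-m}\leq\left(\frac{e\,(1+\sqrt m/4)}{\sqrt m}\right)^{2m},
\]
which tends to zero. This proves (a).

We equip $V$ with the norm $\norm s$. The split direction
$(v,u)\in\Z^m\times\Z^{2m}$ then has norm $\norm{u+A^Tv/q}$. If
$v\equiv0\pmod q$, this is zero or at least one. Otherwise, $A^Tv$ is uniform
modulo $q$. A ball of radius $\rho$ in $\R^{2m}$ has volume at most
$(9\rho^2/m)^m$, so at most $(9(q/5+\sqrt m)^2/m)^m$ integer vectors have norm less
than $q/5$. The probability that one of them is congruent to $A^Tv$ for some
$v\not\equiv0$ is at most
\[
q^m\cdot q^{-2m}\left(\frac{9(q/5+\sqrt m)^2}m\right)^m
\leq\left(\frac{18}{25}+o(1)\right)^m .
\]
Outside this event, $\delta\leq5$. Since the zero vector was counted, $A$ also has
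full row rank modulo $q$, so $\aff(P)$ contains an integer point.
Theorem~\ref{thm:main} thus applies to $P$ and $P'$, with $\log R=O(a\log m)$.

The point with $s=\frac14m^\epsilon\one$ shows that the cut in (b) has depth at
least $m^\epsilon/4$. For large $m$, Theorem~\ref{thm:main} then gives
$\log\log NR=\Omega(\epsilon^2\log m/a)$, and (b) follows. The point with
$s=\frac z{4m}\one$ shows that $P'$ has inradius at least
$z/(4m)=\Omega(\sqrt m)$, and (c) follows in the same way.
\end{proof}

The simplex $P'$ has $O(m)$ constraints, and its data and the ranges of its
variables are $O(m^{3/2})$. Variable branching refutes it, so the refutations
in (c) do exist. Parts (a) and (b) also give a gap. The minimum of $\one^Ts$ over
the integer points of $P$ is $\Omega(m^{3/2})$, but derivations of size
$2^{m^{o(1)}}$ with polynomially bounded assumptions prove no bound above
$m^{1+o(1)}$. The same proof excludes refutations of polynomial size even when
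the assumptions have entries as large as $2^{o(\log^2m/\log\log m)}$.

\section{Conclusion}
\label{sect:conclusion}

Depth was proposed as a measure of the strength of one cut. We have shown that it
also bounds from below the work needed to prove a cut, for any combination of
branching, split cuts and conflicts whose assumptions have small coefficients.
Several questions remain.

Theorem~\ref{thm:main} says nothing about 0-1 programs, where every cut has depth
at most $\delta/2$. Writing the variables of $P'$ in binary does not settle this
case, because a proof can then use the individual bits. In particular, we do not
obtain lower bounds for R(CP$^*$) on Boolean formulas.

The length of the assumptions matters mainly through the number $h$ of rounds in
Proposition~\ref{prop:switch}. Theorem~\ref{thm:deep} itself allows arbitrary
normals. We do not know whether the dependence on $R$ can be removed, which would
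extend Theorem~\ref{thm:corner} to R(CP). We have not tried to optimize the
constant~$C$.

Finally, the bound fails if conflicts may be quadratic. Let
$E_j:=\{x:\sum_{i\leq j}(x_i-\frac12)^2<j/4\}$, so that $E_0$ is empty. The parts
of $E_j$ with $x_j\leq0$ and with $x_j\geq1$ both lie in $E_{j-1}$. So $n$ such
conflicts remove an open ball of radius $\sqrt n/2$, while $\delta=1$. It would be
interesting to know whether a solver can learn nonlinear conflicts of this kind.

\end{document}
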